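# Beyond the Diameter: Optimal Complexities of Weak Proximal Methods for Two-Block Problems with Applications to Robust Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garber, Kaplan and Sabach showed that a smooth and strongly convex loss of a sum $X+Y$ can be minimized at the rate $D^2/t$, where $D$ is the diameter of the $Y$-block alone. Their method accesses the $X$-block only through a weak proximal oracle, such as a low-rank SVD. We ask which property of the $Y$-block determines the best possible rate. For every compact convex block, the optimal dimension-free rate is $D_t^2/t$, where $D_t$ is the largest possible separation of $t$ points in the block. This gives $t^{-3}$ for a segment and $t^{-1-2/k}$ in dimension $k$. Our lower bound also closes the logarithmic gaps in the known complexity of strongly convex minimization with a weak proximal oracle. Finally, for the least-squares loss and a $k$-dimensional block, we show that oversampling the rank by a factor $\mathrm{poly}(k,\log(1/\varepsilon))$ reduces the number of SVDs to $\mathrm{poly}(k,\log(1/\varepsilon))$.

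## 1 Introduction

We study the convex problem

$$\min\{f(X,Y):=g(X+Y)+\mathcal R_{\mathcal X}(X)+\mathcal R_{\mathcal Y}(Y)\;:\;X,Y\in\mathbf E\},\tag{1}$$

where $\mathbf E$ is a finite-dimensional Euclidean space, $g$ is $\beta$-smooth and $\alpha$-strongly convex, and the regularizers are convex. We write $\kappa=\beta/\alpha$.

In robust matrix recovery, $g(Z)=\frac12\|Z-M\|_F^2$, the function $\mathcal R_{\mathcal X}$ is a nuclear-norm constraint or penalty, and $Y$ is a nuisance term in a set $\mathcal Y$. For Robust PCA, $\mathcal Y$ is an $\ell_1$-ball. Other nuisance terms have few degrees of freedom. Examples are an unknown noise floor in a covariance matrix, $k$ suspect entries, or a combination of $k$ known regressors, as in panel regression [9].

The objective in (1) need not be strongly convex, because the blocks can cancel each other. Garber, Kaplan and Sabach [4], building on [1], showed that the cost of this cancellation can be bounded in terms of $\mathcal Y$ alone. From an initial error $C$, their method reaches error $\varepsilon$ in

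$$O\big(\kappa\log(C/\varepsilon)+\beta D^2/\varepsilon\big)$$

iterations, where $D$ is the diameter of $\mathcal Y$. Each iteration needs one SVD of rank $r=\operatorname{rank}(X^*)$. This raises our question: *given $\mathcal Y$, how many such calls are really needed?*

The closest later work is that of Garber [3], who studies these *weak proximal oracles* for a single strongly convex block. The known upper bound there is $O(\kappa\log(C/\varepsilon))$. He proves lower bounds of $\Omega(\kappa)$ for deterministic methods and $\Omega(\kappa/\log\kappa)$ for randomized ones. He also proves a deterministic bound of $\Omega(\kappa/j)$ for an oracle that may combine $j$ vertices, so oversampling does not pay in the worst case. These results do not say which second blocks are hard.

Rates faster than $1/t$ are known for conditional gradient methods under growth or curvature conditions [11, 12]. We impose no such condition on the $X$-block. Covering numbers also appear in greedy approximation [7, 8], but there they describe the dictionary from which the atoms are drawn. Here the dictionary is arbitrary and unknown, and the covering numbers are those of the other block.

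Our results are as follows.

1. Let $D_m$ be the largest possible separation of $m$ points of $\mathcal Y$, so that $D_2=D$. Let $N(\varepsilon)$ be the least $m\ge2$ with $\beta D_m^2/m\le\varepsilon$. Then $O(\kappa\log(C/\varepsilon)+N(\varepsilon))$ calls suffice.

2. Among bounds independent of the ambient dimension, this is optimal for every $\mathcal Y$, up to an absolute constant and even for randomized methods. When $\mathcal Y$ is a point, we obtain the tight bound $\Omega(\kappa\log(C/\varepsilon))$.

3. If $\mathcal R_{\mathcal Y}$ is $\delta$-strongly convex on a $k$-dimensional domain, the factor $\beta/\delta$ in the linear rate of [4] improves to $(\beta/\delta)^{k/(k+2)}$. This exponent is optimal.

4. Oversampling can give an exponential gain. For the least-squares loss and a $k$-dimensional $\mathcal Y$, it suffices to compute $\mathrm{poly}(k,\log(1/\varepsilon))$ SVDs of rank $r\cdot\mathrm{poly}(k,\log(1/\varepsilon))$.

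| Setting | Previous upper bound [4] | Our upper bound | Our lower bound |
|---|---|---|---|
| $\mathcal Y$ compact and convex | $\kappa\ell+\beta D^2/\varepsilon$ | $\kappa\ell+N(\varepsilon)$ | matches for every $\mathcal Y$ |
| $\mathcal Y$ a $k$-dimensional ball | $\kappa\ell+\beta D^2/\varepsilon$ | $\kappa\ell+(\beta D^2/\varepsilon)^{k/(k+2)}$ | matches |
| $\mathcal R_{\mathcal Y}$ $\delta$-strongly convex, dimension $k$, $\kappa=1$, $\delta\ll\beta$ | $(\beta/\delta)\ell$ | $(\beta/\delta)^{k/(k+2)}\ell$ | matches up to a factor $1+\frac1k\log\frac\beta\delta$ |
| least squares, dimension $k$, oversampling allowed | $\ell+D^2/\varepsilon$ | $(k\ell)^{O(1)}$ | none |

*Table 1: Numbers of oracle calls in simplified form, with $\ell=\log(C/\varepsilon)$.*

## 2 Preliminaries

Fix an optimal solution $(X^*,Y^*)$ of (1), with value $f^*$, and let $Z^*=X^*+Y^*$. An *$\varepsilon$-solution* is a pair with $f(X,Y)\le f^*+\varepsilon$. In particular, it is feasible.

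### 2.1 Oracles

**Definition 1 (weak proximal oracle).** Given $Q\in\mathbf E$ and $\gamma>0$, the oracle returns a point $V$ and the value $\mathcal R_{\mathcal X}(V)$, such that
$$\mathcal R_{\mathcal X}(V)+\gamma\|V-Q\|^2\le \mathcal R_{\mathcal X}(X^*)+\gamma\|X^*-Q\|^2 .$$

**Definition 2 (restricted oracles).** Let $\mathcal A_1\subseteq\mathcal A_2\subseteq\cdots$ be closed subsets of $\operatorname{dom}\mathcal R_{\mathcal X}$ such that $X^*\in\mathcal A_1$ and
$$\lambda X^*+(1-\lambda)\mathcal A_j\subseteq\mathcal A_{j+1}\qquad\text{for all }\lambda\in[0,1].$$
A *call of order $j$* returns an exact minimizer of $\mathcal R_{\mathcal X}(V)+\gamma\|V-Q\|^2$ over $\mathcal A_j$, with its value.

Calls of order one form the *restricted proximal oracle* of [3], which is a special weak proximal oracle. For a nuclear-norm constraint or penalty, take $\mathcal A_j$ to be the matrices of rank at most $jr$ in $\operatorname{dom}\mathcal R_{\mathcal X}$. A call of order $j$ is then an SVD of rank $jr$ [3, Lemma 2].

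A method knows $g$ and $\mathcal R_{\mathcal Y}$, and is given a starting pair with error at most $C$. It accesses $\mathcal R_{\mathcal X}$ only through the oracle, and we count oracle calls. Its other computations and its output are unrestricted.

### 2.2 Packing diameters

**Definition 3.** For a nonempty compact convex set $\mathcal Y$ and $m\ge2$, let
$$D_m(\mathcal Y)=\max_{y_1,\dots,y_m\in\mathcal Y}\ \min_{i\ne j}\|y_i-y_j\|,\qquad N(\varepsilon)=\min\{m\ge2:\ \beta D_m(\mathcal Y)^2\le m\varepsilon\}.$$

The following facts are proved in the appendix.

**Lemma 1.**

(i) $\mathcal Y$ is covered by at most $m$ closed balls of radius $D_m$.

(ii) $N(32\varepsilon)\le N(\varepsilon)/2+1$, and $N(\varepsilon)\le jN(j\varepsilon)$ for every integer $j\ge1$.

(iii) If $\mathcal Y$ has dimension $k\ge1$, diameter $D$ and relative inradius $\varrho$, then $\varrho\, m^{-1/k}\le D_m\le 3D\,m^{-1/k}$.

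## 3 Algorithm and Results

**Assumption 1.** The function $g$ is $\beta$-smooth and $\alpha$-strongly convex. Both regularizers are proper, lower semicontinuous and convex, and (1) has a solution.

The following procedure halves a known bound on the error.

> **Algorithm 1: Conditional gradient sweep**
>
> *Input:* a pair $(X,Y)$ with error at most $2\Delta$, a compact convex set $\mathcal K\ni Y^*$, and $m\ge 2$ with $\beta D_m(\mathcal K)^2\le m\Delta$.
>
> Set $\eta=1/(2\kappa+8m)$. Cover $\mathcal K$ by at most $m$ closed balls of radius $D_m(\mathcal K)$. For each ball $B$ that meets $\operatorname{dom}\mathcal R_{\mathcal Y}$, in turn:
>
> 1. Set $Z=X+Y$ and $G=\nabla g(Z)$.
> 2. Let $W$ minimize $\mathcal R_{\mathcal Y}(W)+\langle G,W\rangle$ over $B$.
> 3. Let $V$ be the oracle's answer to $Q=Z-W-G/(\eta\beta)$ and $\gamma=\eta\beta/2$.
> 4. Set $(X_+,Y_+)=(1-\eta)(X,Y)+\eta(V,W)$.
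> 5. If $f(X_+,Y_+)\le f(X,Y)-\eta\Delta/2$, replace $(X,Y)$ by $(X_+,Y_+)$ and return to step 1. Otherwise move to the next ball.

Steps 1–4 are the iteration of [4], with $W$ confined to one ball. All balls share the same iterate, so every call either makes progress or discards a ball. The number of balls is therefore added to the number of descent steps, instead of multiplying it.

If $\mathcal R_{\mathcal X}(X_+)$ cannot be evaluated, it may be replaced recursively by $(1-\eta)\mathcal R_{\mathcal X}(X)+\eta\mathcal R_{\mathcal X}(V)$. The analysis uses only this upper bound.

### 3.1 Outline of the main results

We give short statements here and complete ones in Section 4.

**Theorem 1.** *If $\operatorname{dom}\mathcal R_{\mathcal Y}$ lies in a compact convex set $\mathcal Y$, repeated sweeps find an $\varepsilon$-solution with $O(\kappa\log(C/\varepsilon)+N(\varepsilon))$ weak proximal calls.*

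**Theorem 2.** *For every $\mathcal Y$ and every $\kappa$ above an absolute constant, Theorem 1 is optimal in the dimension-free sense. This holds even for randomized methods with a restricted proximal oracle.*

**Remark 1.** For $\mathcal Y=\{0\}$, Theorem 2 improves the randomized lower bound of [3] for weak and restricted proximal oracles by a factor $\log\kappa\cdot\log(C/\varepsilon)$. The bounds of [3] also cover the more special nearest-vertex oracle, which we do not treat.

**Theorem 3.** *If $\mathcal R_{\mathcal Y}$ is $\delta$-strongly convex with a $k$-dimensional domain, then $O\big((\kappa+(\beta/\delta)^{k/(k+2)})\log(C/\varepsilon)\big)$ weak proximal calls suffice. The exponent $k/(k+2)$ is optimal.*

**Theorem 4.** *For the least-squares loss and a $k$-dimensional $\mathcal Y$, a randomized method finds an $\varepsilon$-solution with calls whose number and order are polynomial in $k$ and $\log(1/\varepsilon)$.*

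### 3.2 Consequences for robust matrix recovery

**Few nuisance parameters.** By Lemma 1(iii), a fixed $k$-dimensional block has optimal rate $\Theta(t^{-1-2/k})$. For an unknown noise floor, rank-$r$ SVDs thus give the rate $t^{-3}$, without strict complementarity or an error bound.

**Many nuisance parameters.** An $\ell_1$-ball of radius $s$ on $k$ coordinates has $D_t\ge\sqrt2\,s$ for $t\le2k$. In this range the rate $s^2/t$ of [4] is optimal in our model, even if projections onto the ball are free.

Our lower bounds are black-box statements, and they place $\mathcal Y$ in a proper subspace of $\mathbf E$. They do not exclude gains from the specific geometry of the nuclear norm, or from curvature of a full-dimensional $\mathcal Y$ as in [4, Theorem 2].

**The value of extra singular vectors.** Take the least-squares loss and let $\mathcal Y$ be a segment. An exact proximal step gives a subgradient of $Y\mapsto\min_Xf(X,Y)$, so bisection needs $O(\log(1/\varepsilon))$ exact steps. With calls of order one, the optimal count is $\Theta(\varepsilon^{-1/3})$. Theorem 4 shows that polylogarithmic oversampling removes this exponential gap. Its polynomials have high degree, and we make no claim that the method is practical.

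## 4 Complexity Analysis

### 4.1 Upper bounds

Inequality (2) below is the one-step estimate of [4], applied to a single ball.

**Proposition 1.** *Algorithm 1 makes at most $8\kappa+33m$ calls and returns a $\Delta$-solution.*

*Proof.* Each accepted step lowers $f$ by at least $\eta\Delta/2$. Hence there are at most $4/\eta=8\kappa+32m$ accepted steps. There are at most $m$ rejected steps.

Consider a step in a ball containing $Y^*$, and put $h=f(X,Y)-f^*$. Smoothness of $g$ and convexity of the regularizers give
$$f(X_+,Y_+)\le(1-\eta)f(X,Y)+\eta\Big[g(Z)+\langle G,V+W-Z\rangle+\mathcal R_{\mathcal X}(V)+\mathcal R_{\mathcal Y}(W)+\tfrac{\eta\beta}2\|V+W-Z\|^2\Big].$$
By Definition 1, replacing $V$ by $X^*$ does not decrease the bracket. We then apply
$$\begin{aligned}
\mathcal R_{\mathcal Y}(W)+\langle G,W\rangle&\le\mathcal R_{\mathcal Y}(Y^*)+\langle G,Y^*\rangle,\\
\|X^*+W-Z\|^2&\le2\|Z^*-Z\|^2+8D_m(\mathcal K)^2,\\
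g(Z)+\langle G,Z^*-Z\rangle&\le g(Z^*)-\tfrac\alpha2\|Z^*-Z\|^2 .
\end{aligned}$$
Since $\eta\beta\le\alpha/2$ and $\eta\le1/(8m)$, we obtain
$$f(X_+,Y_+)-f(X,Y)\le-\eta h+4\eta^2\beta D_m(\mathcal K)^2\le-\eta h+\eta\Delta/2.\tag{2}$$
The algorithm eventually rejects a step in this ball. By (2), $h<\Delta$ at that moment, and $f$ never increases afterwards. ∎

**Theorem 1 (complete statement).** *Let $C>\varepsilon$ and $K=\lceil\log_2(C/\varepsilon)\rceil$. Run Algorithm 1 with $\mathcal K=\mathcal Y$ and $m=N(\Delta)$, for $\Delta=2^{K-1}\varepsilon,\dots,2\varepsilon,\varepsilon$. This yields an $\varepsilon$-solution after at most $(8\kappa+66)K+330N(\varepsilon)$ calls.*

*Proof.* Iterating Lemma 1(ii) gives $N(2^j\varepsilon)\le2^{-\lfloor j/5\rfloor}N(\varepsilon)+2$. Therefore $\sum_{j<K}N(2^j\varepsilon)\le10N(\varepsilon)+2K$. Now sum the bound of Proposition 1 over the sweeps. ∎

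**Theorem 3(a) (complete statement of the upper bound).** *Let $\mathcal R_{\mathcal Y}$ be $\delta$-strongly convex with a $k$-dimensional domain, $k\ge1$. Then $K$ sweeps, each with $m=\max\{2,\lceil(144\beta/\delta)^{k/(k+2)}\rceil\}$, yield an $\varepsilon$-solution.*

*Proof.* The function $f(X,Y)-\frac\delta2\|Y\|^2$ is convex, so $f(X,Y)-f^*\ge\frac\delta2\|Y-Y^*\|^2$. At the start of a sweep we may therefore take $\mathcal K$ to be the ball of radius $2\sqrt{\Delta/\delta}$ about $Y$, within the affine hull of $\operatorname{dom}\mathcal R_{\mathcal Y}$. By Lemma 1(iii),
$$\beta D_m(\mathcal K)^2\le144(\beta/\delta)\,m^{-2/k}\Delta\le m\Delta .$$
Proposition 1 applies. ∎

### 4.2 Lower bounds

We hide the solution behind layers of decoys. To pass a layer, a method must guess a location or learn many random signs. The location guessing is the classical packing argument of global optimization [10]. The sign revealing follows the string-guessing argument of [2]. A solution with a small component along every hidden direction also appears in [3].

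Fix integers $n,L\ge1$, put $m=100n$, and take positive numbers $\rho_1,\dots,\rho_L$ with $\rho_{\ell+1}\le\rho_\ell/4$. A *separated tree* in a Euclidean space $\mathbf H$ is a family of nonempty compact convex sets $\mathcal C_v$, indexed by the words $v$ of length at most $L$ over $[m]$, with three properties:

- $\mathcal C_{vi}\subseteq\mathcal C_v$.
- If $v$ has length $\ell-1$, its children $\mathcal C_{v1},\dots,\mathcal C_{vm}$ are pairwise at distance at least $2\rho_\ell$.
- Words of length $L$ index single points.

Draw indices $i_1,\dots,i_L\in[m]$ and sign vectors $\sigma_1,\dots,\sigma_L\in\{\pm1\}^m$ uniformly and independently. Write points of $\mathbf H\times(\mathbb R^m)^L$ as $(z,w)=(z,w_1,\dots,w_L)$. Define $X^*=(z^*,w^*)$ by
$$\{z^*\}=\mathcal C_{i_1\dots i_L},\qquad w^*_\ell=\frac{\rho_\ell}{2m}\sigma_\ell .$$
Let $\mathcal B_\ell\subset\mathbb R^m$ be the $\ell_1$-ball of radius $\rho_\ell$. The $\ell$-th *layer* is
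$$\mathcal L_\ell=\mathcal C_{i_1\dots i_{\ell-1}}\times\{w_1^*\}\times\dots\times\{w^*_{\ell-1}\}\times\{\rho_\ell\sigma_{\ell,a}e_a:a\in[m]\}\times\mathcal B_{\ell+1}\times\dots\times\mathcal B_L .$$
Put $\mathcal L_{L+1}=\{X^*\}$, $\mathcal A_1=\bigcup_\ell\mathcal L_\ell$ and $\mathcal X=\operatorname{conv}\mathcal A_1$. Let $\mathcal R_{\mathcal X}$ be the indicator of $\mathcal X$. The restricted oracle then returns a nearest point of $\mathcal A_1$.

For a fixed $z_0\in\mathcal C_\emptyset$, the starting point is
$$X_1=\Big(z_0,\ \frac{4\rho_1}m\sum_{a\le m/4}\sigma_{1,a}e_a,\ 0,\dots,0\Big)\in\mathcal X .$$
Its $w$-part has squared norm $4\rho_1^2/m$.

**Proposition 2.**

*(a) For $\ell\le L$, every $(z,w)\in\mathcal L_\ell$ satisfies $\langle w^*,w-w^*\rangle\ge\rho_\ell^2/(5m)$.*

*(b) There is a fixed tie-breaking rule with the following property. If a method is given $X_1$ and makes at most $nL/2$ calls, then with probability at least $3/4$ its output $(\hat z,\hat w)$ satisfies $\|\hat w-w^*\|^2\ge\rho_L^2/(32m)$.*

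*Proof.* (a) The blocks before $\ell$ contribute zero, and block $\ell$ contributes $\rho_\ell^2/(4m)$. Each later block $\ell'$ contributes at least $-3\rho_{\ell'}^2/(4m)$. The claim follows from $\sum_{\ell'>\ell}\rho_{\ell'}^2\le\rho_\ell^2/15$.

(b) *The oracle.* Let $(q_0,q_1,\dots,q_L)$ be a query. A nearest point of $\mathcal L_\ell$ is found factor by factor. Project $q_0$ onto $\mathcal C_{i_1\dots i_{\ell-1}}$, and call the result $\bar z$. Project the blocks after $\ell$ onto their balls. In block $\ell$, maximize $\sigma_{\ell,a}q_{\ell,a}$ over $a$.

For this maximization, *scan* the coordinates in decreasing order of $|q_{\ell,a}|$, with ties broken by index. Stop at the first $a$ with $\sigma_{\ell,a}q_{\ell,a}\ge0$, which is a maximizer. If there is no such $a$, take the maximizer of least index. Ties between layers go to the earlier layer.

*Later layers are hidden.* Suppose the scan stops at $a$ and $\operatorname{dist}(\bar z,\mathcal C_{i_1\dots i_\ell})\ge\rho_\ell$. Let $(z,w)$ belong to a later layer. Then $z\in\mathcal C_{i_1\dots i_\ell}$, $w_\ell=w_\ell^*$, and $w_{\ell'}\in\mathcal B_{\ell'}$ for $\ell'>\ell$. The projection inequality gives
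$$\|q_0-z\|^2\ge\|q_0-\bar z\|^2+\rho_\ell^2 .$$
Since $\sigma_{\ell,a}q_{\ell,a}$ is nonnegative and maximal,
$$\|q_\ell-w_\ell^*\|^2>\|q_\ell\|^2-2\rho_\ell\sigma_{\ell,a}q_{\ell,a}=\|q_\ell-\rho_\ell\sigma_{\ell,a}e_a\|^2-\rho_\ell^2 .$$
In every other block, the nearest point of $\mathcal L_\ell$ is at least as close to the query as $(z,w)$. Hence $(z,w)$ is strictly farther away, and the oracle answers from the first $\ell$ layers.

*Stages.* We reveal the instance in $L$ stages. In stage $\ell$, all indices and signs of the earlier levels are known. At the start of stage 1 we also reveal the $m/4$ signs used in $X_1$.

For each query in stage $\ell$, we reveal the signs inspected by the scan. At most one child of $\mathcal C_{i_1\dots i_{\ell-1}}$ is at distance less than $\rho_\ell$ from $\bar z$. Call this child the *guess*, and reveal whether it is the true child.

The stage ends when a guess is correct or at least $m/2$ signs of $\sigma_\ell$ are known. We then reveal $i_\ell$ and $\sigma_\ell$, and process the same query again in the next stage. A scan that fails to stop reveals all signs and so ends the stage. Thus, whenever a query does not end the stage, its answer is determined by the revealed data. The unrevealed signs remain independent and uniform.

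Call a stage *short* if it ends within its first $n$ queries. The probability of a correct guess among these is at most $n/m$. Each scan reveals at most two new signs in expectation. By Markov's inequality, $n$ scans reveal $m/4$ or more new signs with probability at most $8n/m$. So each stage is short with probability at most $1/10$.

Consecutive stages share only one query. Finishing all stages within $nL/2$ queries therefore requires more than $L/2$ short stages. By Markov's inequality, this has probability at most $1/5$.

*The output.* If the stages are not all finished, at least $m/2$ signs of $\sigma_L$ are unrevealed. By Hoeffding's inequality, at least $m/8$ of them satisfy $\sigma_{L,a}\hat w_{L,a}\le0$, except with probability $e^{-m/16}<1/20$. Each such coordinate contributes at least $(\rho_L/2m)^2$ to $\|\hat w-w^*\|^2$. ∎

We next choose a tree for which $X^*$ minimizes a fixed quadratic.

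**Proposition 3.** *Let $k\ge1$ and $C\ge256\varepsilon$, and let $\mu>0$ be below a suitable absolute constant. Consider*
$$F(x,h,w)=\tfrac12\big(\mu\|x\|^2+h^2+\|w\|^2\big),\qquad x\in\mathbb R^k,\ h\in\mathbb R .$$
*There is a distribution over sets $\mathcal X$, with starting points having $x=0$ and error at most $C$, such that minimizing $F$ over $\mathcal X$ to accuracy $\varepsilon$ with probability greater than $1/4$ requires*
$$\Omega\Big(\mu^{-k/(k+2)}\,\frac{\log(C/\varepsilon)}{1+k^{-1}\log(1/\mu)}\Big)$$
*restricted proximal calls.*

*Proof.* Let $m$ be the largest multiple of $100$ with $m^{1+2/k}\le1/(1280\mu)$. Put $\theta=m^{-1/k}/8$ and $\rho_\ell=\theta^\ell$.

By Lemma 1(iii), the ball of radius $1/2$ in $\mathbb R^k$ contains $m$ points at pairwise distance at least $4\theta$. The balls of radius $\theta$ about these points lie in the unit ball and are $2\theta$ apart. Repeat this pattern inside each ball, and replace the balls at depth $L$ by their centers.

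Lift the resulting sets by
$$p(x)=\big(x,\sqrt{1-\mu\|x\|^2}\big)$$
and take convex hulls. This gives a separated tree in $\mathbf H=\mathbb R^{k+1}$. Take $z_0=p(0)$.

Define the inner product $[(x,h),(x',h')]=\mu\langle x,x'\rangle+hh'$. Every $p(x)$ is a unit vector for it. On the unit ball, the last coordinate of $p$ is $\sqrt\mu$-Lipschitz, because $\mu\le1/2$. Writing $z^*=p(x^*)$, we get
$$[z^*,p(x)-z^*]=-\tfrac12[p(x)-z^*,p(x)-z^*]\ge-\mu\|x-x^*\|^2 .$$
The ball belonging to layer $\ell$ has radius $\theta^{\ell-1}$ and contains $x^*$. By linearity and Proposition 2(a), every $X\in\mathcal L_\ell$ satisfies
$$\langle\nabla F(X^*),X-X^*\rangle\ge-4\mu\theta^{2\ell-2}+\frac{\theta^{2\ell}}{5m}\ge0,$$
where the last step uses the choice of $m$. So $X^*$ is the unique minimizer of $F$ on $\mathcal X$, and
$$F(X)-F(X^*)\ge\tfrac12\|w-w^*\|^2\qquad\text{for all }X\in\mathcal X .$$

The initial error is at most $2\rho_1^2/m$. By Proposition 2(b), after $mL/200$ calls the output is, with probability at least $3/4$, infeasible or has error at least $\rho_L^2/(64m)$.

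Rescale the instance so that the first of these two quantities equals $C$. The second becomes $C\theta^{2L-2}/128$. Let $L$ be the largest integer for which this exceeds $\varepsilon$. Then
$$L\ge\frac{\ln(C/(128\varepsilon))}{2\ln(1/\theta)}\ge\frac{\ln(C/\varepsilon)}{16\,(\ln8+k^{-1}\ln m)} .$$
Since $m=\Omega(\mu^{-k/(k+2)})$ and $m\le1/\mu$, the bound follows. ∎

**Theorem 2 (complete statement).** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\mathcal Y$ be a nonempty compact convex subset of a Euclidean space $\mathbf E_0$, let $\kappa\ge\kappa_0$ and $C\ge256\varepsilon$, and put*
$$T=\kappa\log(C/\varepsilon)+N(\varepsilon).$$
*Every randomized method making at most $cT$ restricted proximal calls fails to return an $\varepsilon$-solution, with probability at least $3/4$, on some instance of (1) in which $\mathcal R_{\mathcal Y}$ is the indicator of $\mathcal Y$. In this instance $g$ is quadratic, $\mathcal R_{\mathcal X}$ is an indicator, and $\mathbf E\supseteq\mathbf E_0$ has $O(T)$ additional dimensions.*

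*Proof.* It suffices to prove the bound for each term of $T$. By averaging, a hard distribution gives a hard instance for each method.

*The first term.* Apply Proposition 3 with $\mu=1/\kappa$ and $k=\lceil\ln\kappa\rceil$, in a space orthogonal to $\mathbf E_0$. Take $g=\beta F+\frac\beta2\|\cdot-y_0\|^2$, where the second summand acts on $\mathbf E_0$ and $Y_1=y_0\in\mathcal Y$. Since $\kappa^{k/(k+2)}\ge\kappa/e^2$, we obtain $\Omega(\kappa\log(C/\varepsilon))$.

*The second term.* We may assume that $N(\varepsilon)$ exceeds a large constant, since otherwise the first term suffices. Let $m$ be the largest multiple of $100$ below $N(512\varepsilon)$. By Lemma 1(ii), $m=\Omega(N(\varepsilon))$.

Define $\rho_1$ by $\beta\rho_1^2=128m\varepsilon$. Since $m<N(512\varepsilon)$, we have $D_m>2\rho_1$. Choose $y_1,\dots,y_m\in\mathcal Y$ at pairwise distance at least $2\rho_1$. Use the tree of depth $L=1$ with root $-\mathcal Y$ and leaves $-y_i$. Take $g(Z)=\frac\beta2\|Z\|^2$ and $Y_1=-z_0$.

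With $Y^*=y_{i_1}$ we have $Z^*=(0,w^*)$. By Proposition 2(a), every feasible pair satisfies
$$f(X,Y)-g(Z^*)\ge\tfrac\beta2\|w-w^*\|^2 .$$
Hence $(X^*,Y^*)$ is optimal. The initial error is at most $2\beta\rho_1^2/m=256\varepsilon$. By Proposition 2(b), after $m/200$ calls the error is at least $\beta\rho_1^2/(64m)=2\varepsilon$ with probability at least $3/4$. ∎

The second part of this proof uses only the least-squares loss. The lower bound $\Omega(N(\varepsilon))$ therefore holds already for $\kappa=1$, once $N(\varepsilon)$ exceeds an absolute constant.

**Theorem 3(b) (complete statement of the lower bound).** *Let $C\ge256\varepsilon$, and let $\beta/\delta$ exceed a suitable absolute constant. In the setting of Theorem 3(a), even with $\kappa=1$, a randomized method that succeeds with probability greater than $1/4$ on every instance needs*
$$\Omega\Big((\beta/\delta)^{k/(k+2)}\,\frac{\log(C/\varepsilon)}{1+k^{-1}\log(\beta/\delta)}\Big)$$
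*restricted proximal calls.*

*Proof.* Normalize $\beta=1$ and take $g=\frac12\|\cdot\|^2$ in the space of Proposition 3. Let $\mathcal R_{\mathcal Y}$ equal $\frac\delta2\|\cdot\|^2$ on the $x$-subspace and $+\infty$ elsewhere. For $X\in\mathcal X$ we have $\min_Yf(X,Y)=F(X)$, with $\mu=\delta/(1+\delta)$. At $X_1$ this minimum is attained by $Y_1=0$. Apply Proposition 3. ∎

### 4.3 Oversampling

**Theorem 4 (complete statement).** *Let $g(Z)=\frac12\|Z-M\|^2$, and let $\mathcal Y=\operatorname{dom}\mathcal R_{\mathcal Y}$ be compact, of dimension $k\ge1$. Suppose that $C\ge\varepsilon$ and $f(X^*,Y)\le f^*+C$ for all $Y\in\mathcal Y$. Put*
$$K=\lceil\log_2(C/\varepsilon)\rceil+1,\qquad\Lambda=2k\big(K+\ln(4k)\big).$$
*There is a randomized method that returns an $\varepsilon$-solution with probability at least $0.9$, using $\Lambda^{O(1)}$ calls of order $O(\Lambda^6)$.*

Identify the affine hull of $\mathcal Y$ with $\mathbb R^k$, and write $y^*$ for $Y^*$. Let
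$$\Phi_j(y)=\min_{X\in\mathcal A_j}f(X,y),$$
which is $+\infty$ outside $\mathcal Y$. One call of order $j$ evaluates $\Phi_j(y)$. Convexity of $f$ and Definition 2 give
$$\Phi_{j+1}\big(\lambda y^*+(1-\lambda)y\big)\le\lambda f^*+(1-\lambda)\Phi_j(y),\qquad0\le\lambda<1.\tag{3}$$

This is star-convexity, except that each use raises the order by one. Lee and Valiant [6] minimize star-convex functions by Gaussian smoothing and cutting planes. Their theorem does not apply, because no single $\Phi_j$ need be star-convex. We borrow the Gaussian sampling, and adapt the covariance in the manner of evolution strategies [5].

If $y^*$ is close to the Gaussian in its own metric, we can contract toward $y^*$ and lower the objective. If it is far, we can stretch toward $y^*$ and gain volume, which cannot happen often.

*Proof.* Set
$$a=\frac1{160\Lambda},\qquad R=\frac{\sqrt k}{a^2},\qquad\lambda=\frac1{\lceil40KR^2\rceil},\qquad e_1=5\lambda^2R^2,\qquad e_2=4a^3 .$$
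Let $\xi$ be a standard Gaussian vector in $\mathbb R^k$. A *state* $(j,\tau,c,T)$ consists of an order, a level, a center and an invertible matrix. Its *success probability* is $\Pr[\Phi_j(c+T\xi)\le\tau]$. The method maintains a state and a lower bound $\pi$ on this probability.

*Initialization.* By John's theorem, we may choose coordinates in which $\mathcal Y$ contains the unit ball and lies in the ball of radius $k$. Start with
$$j=1,\qquad\tau=\Phi_1(0)+C,\qquad c=0,\qquad T=T_0:=I/(2\sqrt k),\qquad\pi=3/4 .$$
On $\mathcal Y$ we have $f^*\le\Phi_1\le f^*+C\le\tau$, so $\pi$ is valid by Markov's inequality. Also $\tau-f^*\le2C$.

The method runs $K$ phases, with $\Delta=C,C/2,\dots,C/2^{K-1}$. We will show that a phase starting with $\tau-f^*\le2\Delta$ ends with $\tau-f^*\le\Delta$.

*Two moves.* In the current state, define
$$\begin{aligned}
q_1(b)&=\Pr\big[\Phi_{j+1}(c+(1-\lambda)T(\xi+b))\le\tau-\lambda\Delta\big],\\
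q_2(b)&=\Pr\big[\Phi_{j+1}(c+T(\xi+b))\le\tau\big].
\end{aligned}$$

A *contraction*, with parameter $\|b\|\le2\lambda R$, moves to the state
$$\big(j+1,\ \tau-\lambda\Delta,\ c+(1-\lambda)Tb,\ (1-\lambda)T\big).$$
Its success probability is $q_1(b)$. By Lemma 2 in the appendix, this is within $4\lambda^2R^2$ of
$$P_1(b)=q_1(0)+\langle\nabla q_1(0),b\rangle .$$

A *stretch*, with parameter $\|u\|=1$, moves to the state
$$\big(j+1,\ \tau,\ c+aTu,\ T(I+a^2uu^\top)^{1/2}\big).$$
Its success probability is $\mathbb E\,q_2(a(1+\zeta)u)$, where $\zeta$ is a standard normal variable. We have $\mathbb E(1+\zeta)^2=2$ and $\mathbb E|1+\zeta|^3<6$. By Lemma 2, this probability is within $3a^3$ of
$$P_2(u)=q_2(0)+a\langle\nabla q_2(0),u\rangle+a^2u^\top\nabla^2q_2(0)u .$$

*A round.* Using fresh samples, compute estimates $\hat P_1$ and $\hat P_2$ that are uniformly accurate to within $\lambda^2R^2$ and $a^3$, respectively. We bound the cost below, and assume for now that all estimates are this accurate. Then proceed as follows.

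- If $\max\hat P_1\ge\pi-e_1$, perform a maximizing contraction and decrease $\pi$ by $2e_1$.
- Otherwise, if $\max\hat P_2\ge\pi-e_2$, perform a maximizing stretch and decrease $\pi$ by $2e_2$.
- Otherwise, end the phase.

A phase also ends after $1/\lambda$ contractions. Each $\hat P_i$ is within $e_i$ of the true success probability of the move, so $\pi$ remains a valid lower bound.

*Some move is accepted whenever $\tau-f^*\ge\Delta$.* Put $v=T^{-1}(y^*-c)$.

Suppose first that $\|v\|\le R$, and take $b=\lambda v/(1-\lambda)$. Then $\|b\|\le2\lambda R$ and
$$c+(1-\lambda)T(\xi+b)=\lambda y^*+(1-\lambda)(c+T\xi).$$
By (3), $q_1(b)\ge\pi$. Hence $\hat P_1(b)\ge\pi-e_1$.

Suppose next that $\|v\|>R$. Take $u=v/\|v\|$ and $\lambda'=2a/\|v\|$. By (3) with parameter $\lambda'$,
$$\Pr\big[\Phi_{j+1}\big(c+T(2au+(1-\lambda')\xi)\big)\le\tau\big]\ge\pi .$$
By Lemma 2, replacing $(1-\lambda')\xi$ by $\xi$ changes this probability by at most $\lambda'\sqrt k\le2a^3$. So $q_2(2au)\ge\pi-2a^3$. Also $q_2(0)\ge\pi$, because $\Phi_{j+1}\le\Phi_j$. The second-order expansion in Lemma 2 now gives
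$$P_2(u)\ge\tfrac12\big(q_2(0)+q_2(2au)\big)-2a^3\ge\pi-3a^3 .$$
Hence $\hat P_2(u)\ge\pi-e_2$.

A phase that ends without an accepted move therefore has $\tau-f^*<\Delta$. A phase that ends after $1/\lambda$ contractions has lowered $\tau$ by $\Delta$. In both cases it ends with $\tau-f^*\le\Delta$.

*Counting the moves.* There are at most $K/\lambda$ contractions. Together they reduce $\pi$ by at most $10K\lambda R^2\le1/4$, and they reduce $\ln|\det T|$ by at most $2kK$.

The first $\lfloor4\Lambda/a^2\rfloor+1$ stretches reduce $\pi$ by at most $40\Lambda a=1/4$. Up to and including the last of them, we thus have $\pi\ge1/4$, so the Gaussian gives $\mathcal Y$ mass at least $1/4$. Its density is at most $1/|\det T|$, and $\operatorname{vol}\mathcal Y\le(2k)^k$. Consequently
$$\ln\frac{|\det T|}{\det T_0}\le2k\ln(4k)=\Lambda-2kK .$$
Each stretch increases $\ln|\det T|$ by $\frac12\ln(1+a^2)\ge a^2/4$. A total of $\lfloor4\Lambda/a^2\rfloor+1$ stretches would violate the last display. So there are at most $4\Lambda/a^2$ stretches, and $\pi\ge1/4$ throughout.

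The number of rounds and the largest order are therefore $O(K/\lambda+\Lambda/a^2)=O(\Lambda^6)$. We stop the method if it exceeds this number of rounds, which can happen only after an inaccurate estimate.

*Sampling and output.* By Lemma 2, the coefficients of $P_1$ and $P_2$ are expectations of an indicator times $1$, $\xi$ or $\xi\xi^\top-I$. Each sample of the indicator costs at most one call, and the total variance is $O(k^2)$. The required accuracies are $\Lambda^{-O(1)}$. By Chebyshev's inequality and a union bound, $\Lambda^{O(1)}$ samples per round make all estimates accurate with probability at least $0.95$.

At the end, $\tau\le f^*+\varepsilon$ and $\pi\ge1/4$. Draw twenty more samples and return the best pair found. This last step fails with probability at most $(3/4)^{20}<0.01$. ∎

**Remark 2.** Maximizing $\hat P_1$ has a closed form, and maximizing $\hat P_2$ is a $k$-dimensional trust-region subproblem. Once $\mathcal Y$ has been rounded, the method involves no exhaustive search. We do not know the optimal complexity for calls of a fixed order $j\ge2$.

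## 5 Appendix

*Proof of Lemma 1.* (i) A maximal subset of $\mathcal Y$ with pairwise distances greater than $D_m$ has fewer than $m$ points. The balls of radius $D_m$ about these points cover $\mathcal Y$.

(ii) Let $y,y'\in\mathcal Y$ realize the diameter $D$. The sets $(2y+\mathcal Y)/3$ and $(2y'+\mathcal Y)/3$ lie in $\mathcal Y$ and are at least $D/3\ge D_m/3$ apart. Hence $D_{2m}\ge D_m/3$.

The nonincreasing function $e(m)=\beta D_m^2/m$ therefore satisfies $e(m)\le18\,e(2m)$. Taking $m=\max\{2,\lceil N(\varepsilon)/2\rceil\}$ gives the first claim. The second follows from $e(jm)\le e(m)/j$.

(iii) Comparing volumes in (i) gives $mD_m^k\ge\varrho^k$. The open balls of radius $D_m/2$ about an optimal configuration are disjoint and lie in a ball of radius $3D/2$. Hence $mD_m^k\le(3D)^k$. ∎

**Lemma 2.** *Let $\Omega\subseteq\mathbb R^k$ be measurable and let $q(b)=\Pr[\xi+b\in\Omega]$. Then*
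$$\nabla q(0)=\mathbb E[\mathbf 1_\Omega(\xi)\,\xi],\qquad\nabla^2q(0)=\mathbb E[\mathbf 1_\Omega(\xi)(\xi\xi^\top-I)] .$$
*For every $b$, the first- and second-order Taylor polynomials of $q$ at $0$ have errors at most $\|b\|^2$ and $\|b\|^3/2$, respectively. For $0\le\lambda\le1/2$, the total variation distance between $\xi$ and $(1-\lambda)\xi$ is at most $\lambda\sqrt k$.*

*Proof.* Differentiate the Gaussian density under the integral. Along a unit vector $u$, the $i$-th derivative of $q$ at $b$ equals
$$\mathbb E\big[\mathbf 1_\Omega(\xi+b)\,\mathrm{He}_i(\langle u,\xi\rangle)\big],$$
where $\mathrm{He}_i$ is the $i$-th Hermite polynomial. This gives the two formulas. By Cauchy–Schwarz, the derivative is at most $\sqrt{i!}$ in absolute value, which gives the Taylor bounds.

The Kullback–Leibler divergence of $(1-\lambda)\xi$ from $\xi$ is
$$\tfrac k2\big((1-\lambda)^2-1-2\ln(1-\lambda)\big)\le\tfrac32k\lambda^2 .$$
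Pinsker's inequality completes the proof. ∎
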